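# Forward-Only Split Federated Learning: The Latency–Accuracy Limit for Any Number of Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a recent design for split federated learning over cell-free networks, users run only forward passes, and the network trains the whole model from their activations. This paper determines, up to constant factors, what any scheme of this kind can achieve on the Gaussian single-index model. Let $d$ be the input dimension, $s$ the generative exponent of the task, and $b$ the number of activation bits sent per sample over the whole training run. For $\log^3 d\le b\le d$, the number of samples necessary and sufficient to reach error $\varepsilon$ is of order
$$\frac{d^2}{b}\left[\frac1\varepsilon+\left(\frac{d}{\max\{b,\sqrt d\}}\right)^{s-2}\right].$$
The converse allows arbitrary sub-models, unlimited computation, and any number of adaptively scheduled visits to each sample. It rests on a moment inequality for sub-Gaussian measures close to the Gaussian, combined with an averaging argument across samples. Consequently, smaller activations cannot lower the order of the optimal uplink latency, and for $s\ge3$ they raise it by a factor of up to $d^{(s-2)/2}$.

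## I. Introduction

Training at the wireless edge is limited by uplink capacity and by the computing power of user equipments (UEs). Split learning [2] and split federated learning (SFL) [3] therefore place only the first layers of a model on each UE. Existing analyses let the UE update these layers, using either returned gradients [4] or an auxiliary network [5].

In [1], Wang *et al.* proposed user-centric SFL (UCSFL) for cell-free networks, which removes the backward pass from the UE. Access points (APs) receive activations, update complete models, and return new sub-models. The analysis in [1] assumes that the APs hold stochastic gradients of the complete model, so its accuracy bound does not depend on the split point. However, the gradient of the UE-side layers depends on the raw input, which the activation need not determine. The true trade-off between latency and accuracy for this architecture is thus a question of estimation under communication constraints.

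For mean estimation and related problems, such constraints are well understood, even under full interaction [6]–[8]. Learning a nonlinear feature poses an additional difficulty, because an activation says little until the sub-model is already correlated with the feature. The standard model of this effect is the single-index model. In [9], the generative exponent $s$ was shown to govern its statistical-query and low-degree complexity, and [10] explained the optimal algorithms through spherical harmonics. A related initial cost for ridge bandits was identified in [11].

The closest work is that of Dudeja and Hsu [12], who proved communication and memory bounds with resource exponent $\lceil(s+1)/2\rceil$. For generalized linear models, their bounds require a signal strength that vanishes with $d$. Further memory bounds appear in [13]. Statistical-query bounds also transfer to sequential $b$-bit protocols, with a loss exponential in $b$ [14].

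These results do not determine the dependence on the activation size. Moreover, training revisits its data, and in local privacy such full interaction can be exponentially stronger than a single pass [15]. A limit for UCSFL must therefore cover any number of epochs. Our contributions are as follows.

- We prove an unconditional converse for fully interactive protocols at constant signal strength, for every $s$ and every $b$ between $\log d$ and $d$.
- We give a protocol that matches it up to constants for $b\ge\log^3d$. For $s\ge3$, the optimal rate has a phase transition at $b=\sqrt d$.
- We deduce the optimal uplink latency at a given accuracy. AP clustering affects it only through the uplink sum rate.

Several ideas are borrowed. The $1/\varepsilon$ term follows the Fisher-information method of [7], and the passage from Fisher to mutual information follows [16]. Decomposing a measure into well-behaved pieces is in the spirit of [17] and of the clean-up step in [18]. The protocol uses partial traces and power iteration as in [9], [19].

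Section II gives the model and the converse, and Section III states the optimal trade-off. Section IV presents the protocol. Sections V and VI discuss the result and conclude. The converse is proved in the Appendix.

## II. System Model

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $\gamma_A=\gamma(\cdot\mid A)$, and let $G$ be a standard normal scalar. The Euclidean norm of a vector or tensor is $|\cdot|$. The Hermite tensors are $H_l(x)=e^{|x|^2/2}(-\nabla)^{\otimes l}e^{-|x|^2/2}$, and $\mathrm{He}_l$ is the one-dimensional case.

### A. Data Model

The UEs together hold $n$ independent samples $(x_i,y_i)$, with labels in a finite set.

*Assumption 1:* The inputs have law $\gamma$, and $\mathbb P(y_i=y\mid x_i)=f_y(\langle w,x_i\rangle)$ for an unknown unit vector $w$.

*Assumption 2:* The links $f_y$ are known, independent of $d$, and not all constant. They are bounded below by a positive constant and have bounded derivatives of every order.

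The *generative exponent* $s$ is the least $j\ge1$ such that $\mathbb Ef_y^{(j)}(G)\ne0$ for some $y$. Every value of $s$ occurs. We write
$$r=s-1,\qquad K=\max\{b,\sqrt d\},\qquad n_0=\frac{d^2}{b}\Big(\frac dK\Big)^{s-2}.$$
Constants $c,C$, and those implied by $\asymp$, depend only on the links. The dimension $d$ is sufficiently large.

### B. Forward-Only Training

We treat the APs and the central processor as one party, the *network*, and give it all labels for free.

An *$(n,b)$-protocol* proceeds in steps. At each step, the network uses everything it has seen to choose an index $i$ and a measurable function $\mathbb R^d\to\{0,1\}$. It receives the value of that function at $x_i$. Each index is chosen at most $b$ times, and shared randomness is free. Finally, the network outputs a unit vector $\hat w$. The protocol is *$\varepsilon$-accurate* if, for every $w$,
$$\mathbb P\big(\langle\hat w,w\rangle^2\ge1-\varepsilon\big)\ge2/3 .$$

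In UCSFL, each bit of a sample's activation is a function of that sample, specified by the current sub-model. Hence $E$ epochs with $D$ bits per activation form an $(n,DE)$-protocol, whatever the clustering and aggregation rules.

### C. Convergence Limit

**Theorem 1.** *Let $\log d\le b\le d$.*

1. *For $0<\varepsilon\le1/2$, every $\varepsilon$-accurate $(n,b)$-protocol has $n\ge cd^2/(b\varepsilon)$.*
2. *If $s\ge2$, $n\le cn_0$, and $w$ is uniform on the sphere, then every $(n,b)$-protocol satisfies $\mathbb P(\langle\hat w,w\rangle^2\ge CK/d)\le1/2$.*

*Proof:* See the Appendix. ∎

The second part reflects a feedback effect. While the network holds about $q\ge K$ nats of information about $w$, an average sample can supply only about $(b/d)(q/d)^{s-1}$ nats. With fewer than $cn_0$ samples, the total never passes a constant multiple of $K$.

## III. Joint Latency and Accuracy: Problem Formulation

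### A. Training Latency

Let $R_{\rm ul}$ be the uplink sum rate obtained from the chosen AP clustering, power control, and combining. We use fixed-length accounting, in which each of the $n$ samples occupies $b$ uplink bits over the run. The uplink latency is then $nb/R_{\rm ul}$. Computation and downlink time are not charged, which only strengthens the converse.

### B. Problem Formulation and Solution

Let $n^*$ be the least $n$ for which an $\varepsilon$-accurate $(n,b)$-protocol exists. The optimal uplink latency is $T^*=n^*b/R_{\rm ul}$.

**Theorem 2.** *For $\log^3d\le b\le d$ and $0<\varepsilon\le1/2$,*
$$n^*\asymp\frac{d^2}{b}\left[\frac1\varepsilon+\Big(\frac dK\Big)^{s-2}\right],\qquad T^*\asymp\frac{d^2}{R_{\rm ul}}\left[\frac1\varepsilon+\Big(\frac dK\Big)^{s-2}\right].\tag{1}$$

*Proof:* Part 1 of Theorem 1 gives the first term of the lower bound. If $s\ge2$ and $CK/d\le1/2$, part 2 gives the second. Otherwise the second term in brackets is $O(1)$ and is absorbed by the first. Section IV proves the upper bound. ∎

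## IV. Attaining the Limit: Proposed Algorithm

Fix a label $y_0$ with $\lambda=\mathbb Ef_{y_0}^{(s)}(G)\neq0$, and let $\chi=\mathbf 1\{y=y_0\}$. Gaussian integration by parts gives
$$\mathbb E[\chi H_s(x)]=\lambda w^{\otimes s}.\tag{2}$$

### A. One-Bit Activations

A real number $V$ can be sent without bias in one bit. Given a shared standard Cauchy variable $\Theta$, the UE sends $\mathbf 1\{V>\Theta\}$. The network forms
$$\tilde V=\pi(1+\Theta^2)\big(\mathbf 1\{V>\Theta\}-\mathbf 1\{0>\Theta\}\big).\tag{3}$$
Direct integration gives $\mathbb E[\tilde V\mid V]=V$ and $\mathbb E[\tilde V^2\mid V]=\pi(|V|+|V|^3/3)$. Each use of (3) takes an independent $\Theta$.

**Lemma 1.** *Let $U$ be a known tensor of order $r$ with $|U|=1$ and $|\langle U,w^{\otimes r}\rangle|\ge\alpha$. With probability $1-\delta$, the network can find a unit vector $v$ with*

1. *$\langle v,w\rangle^2\ge q/d$, from $Cdq/(b\delta\alpha^2)$ fresh samples, for any $1\le q\le d/16$;*
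2. *$\langle v,w\rangle^2\ge1-\varepsilon$, from $Cd^2/(b\delta\alpha^2\varepsilon)$ fresh samples.*

*Proof:* Let $V(x)$ be the vector obtained by contracting $H_s(x)$ with $U$. For unit $u$, the polynomial $\langle V,u\rangle$ has bounded moments. By (2), $\mathbb E[\chi V]=\theta w$ with $|\theta|\ge|\lambda|\alpha$.

Split the coordinates into $\lceil d/b\rceil$ groups of size at most $b$. For each group, let $N$ samples send those coordinates of $V$ through (3). Multiplying by $\chi$ and averaging yields $\theta w+\xi$, where $\mathbb E\xi=0$ and $\mathrm{Cov}\,\xi\preceq CI/N$. With probability $1-\delta$,
$$|\xi|^2\le Cd/(N\delta),\qquad\langle\xi,w\rangle^2\le C/(N\delta).$$
Normalize the estimate, taking $N=Cq/(\delta\alpha^2)$ for part 1 and $N=Cd/(\delta\alpha^2\varepsilon)$ for part 2. ∎

### B. Initialization

For $s\ge2$, we now use $Cn_0$ samples to obtain $\langle v,w\rangle^2\ge cK/d$ with probability $0.9$.

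*Case 1: $s\ge3$ is odd and $b<\sqrt d$.* Apply Lemma 1 with $U=(I/\sqrt d)^{\otimes r/2}$, $\alpha=d^{-r/4}$, and $q=\sqrt d$. The cost is $Cd^{s/2+1}/b=Cn_0$.

*Case 2: $s\ge3$ and $b\ge\sqrt d$.* In a uniformly random orthonormal basis, fix $s$ disjoint blocks of $\lfloor b/s\rfloor$ coordinates. With probability $0.99$, each block $w^{(j)}$ of $w$ satisfies $|w^{(j)}|^2\ge cb/d$. Every sample sends these coordinates through (3).

For unit vectors $u_j$ in the respective blocks, the statistic $\chi\prod_j\langle\tilde x,u_j\rangle$ has mean $\lambda\prod_j\langle w,u_j\rangle$, by (2). Its variance is bounded, since the coordinates of $\tilde x$ are independent and centered.

Let each $u_j$ range over a $1/2$-net, so that there are at most $5^b$ tuples. Median-of-means [20] estimates all the means within $C\sqrt{b/n}$, with probability $0.99$. Some tuple has absolute mean at least $|\lambda|(7/8)^s\prod_j|w^{(j)}|$. For $n=Cb(d/b)^s=Cn_0$, the tuple with the largest absolute estimate attains half of this value. Its first vector then satisfies $\langle u_1,w\rangle^2\ge cb/d$.

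*Case 3: $s=2$, or $s$ is even and $b<\sqrt d$.* Here we reuse the data and reach constant correlation directly. Let $b'=\lfloor b/2\rfloor$. Each sample is assigned an independent uniform orthonormal frame $e_1,\dots,e_{b'}$, and sends the signs that define
$$z=\sum_j\mathrm{sign}\langle e_j,x\rangle\,e_j .$$
The vector $z$ is uniform on the sphere of radius $\sqrt{b'}$. Also, $\mathbb E[z\mid x]=c_db'x/|x|$ with $c_d\asymp d^{-1/2}$.

Put $k=s/2-1$, and fix a smooth compactly supported $h$ with $\mathbb Eh^{(k)}(\sqrt2G)\ne0$. Define
$$a_i=\chi_i\,h\Big(\frac{|x_i|^2-d}{\sqrt d}\Big)\frac{|x_i|}{c_db'},\qquad M=\frac1n\sum_ia_iz_ix_i^{\mathsf T}.$$
By symmetry, $\mathbb EM=\kappa_0I+\kappa ww^{\mathsf T}$ with known $\kappa_0$ and $\kappa$. In terms of independent standard normals $G_j$,
$$\kappa=\mathbb E\Big[f_{y_0}(G_1)(G_1^2-G_2^2)\,h\Big(\frac{\sum_{j\le d}G_j^2-d}{\sqrt d}\Big)\Big].$$
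By antisymmetry we may center $f_{y_0}$, which makes it orthogonal to all polynomials of degree below $s$. Expanding $h$ in powers of $(G_1^2+G_2^2)/\sqrt d$ gives
$$\kappa=\big(\lambda\,\mathbb Eh^{(k)}(\sqrt2G)/k!+o(1)\big)d^{-k/2}.$$

Since $|a_i|\le Cd/b$, the variable $a_i\langle u,z_i\rangle\langle x_i,v\rangle$ has sub-exponential norm at most $C\sqrt{d/b}$ for unit $u,v$. For $n\ge d$, Bernstein's inequality and a net argument [21] give $\|M-\mathbb EM\|\le Cd/\sqrt{bn}$ with probability $0.99$. With $n=Cd^{s/2+1}/b=Cn_0$, the matrix $M'=(M-\kappa_0I)/\kappa$ therefore satisfies $\|M'-ww^{\mathsf T}\|\le0.01$.

Integrate the resolvent of $M'$ over the circles of radius $1/4$ about $0$ and $1$. This gives a rank-one spectral projector $P$, with eigenvalue at least $3/4$, such that
$$\|P-ww^{\mathsf T}\|\le0.05,\qquad\|M'^{\,j}(I-P)\|\le2\cdot4^{-j}.$$
A random unit vector $v_0$ has $|Pv_0|\ge1/d$ with probability $1-o(1)$. Hence $O(\log d)$ multiplications by $M'$ give a direction whose correlation with $w$ is at least $0.9$ in absolute value.

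Each multiplication is one epoch, in which sample $i$ sends the scalar $a_i\langle x_i,v\rangle$. These scalars and the amplification of errors are polynomially bounded in $d$, so $O(\log d)$ bits of precision suffice. Each sample sends $b'+O(\log^2d)\le b$ bits in total.

### C. Overall Procedure

**Algorithm 1**

1. If $s\ge2$, initialize $v$ as above.
2. In Cases 1 and 2, repeatedly apply part 1 of Lemma 1 with $U=v^{\otimes r}$. Double the guaranteed value of $\langle v,w\rangle^2$ at each stage, until it exceeds $1/32$.
3. Apply part 2 of Lemma 1 with $U=v^{\otimes r}$ and $\delta=0.01$. For $s=1$, take $U=1$.

At stage $j\ge0$ of Step 2, take $\delta=0.01(j+1)^{-2}$. That stage uses $C(j+1)^22^{-j(s-2)}n_0$ samples, which sums to $Cn_0$ because $s\ge3$. Step 3 uses $Cd^2/(b\varepsilon)$ samples. The total failure probability is below $1/3$, which completes the proof of Theorem 2.

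## V. Discussion

Table I lists the optimal uplink traffic $n^*b$ at constant accuracy.

**Table I. Order of the optimal uplink traffic, in bits**

| Exponent | $\log^3d\le b\le\sqrt d$ | $b=d^{3/4}$ | $b=d$ |
|---|---|---|---|
| $s\le2$ | $d^2$ | $d^2$ | $d^2$ |
| $s=3$ | $d^{5/2}$ | $d^{9/4}$ | $d^2$ |
| $s=4$ | $d^3$ | $d^{5/2}$ | $d^2$ |

There are three consequences for system design.

- Per-iteration latency can be a misleading objective. A narrower split shortens each iteration, but the order of $T^*$ never falls as $b$ decreases.
- Activation size and epoch count are constrained through their product $b$. No schedule of revisits beats (1).
- Reaching the centralized sample size $O(d/\varepsilon)$ requires $b=\Omega(d)$, which is the cost of sending a coarsely quantized copy of every input.

The result has a definite scope. It concerns Gaussian single-index data and fixed-length accounting. It does not cover UEs that update their own sub-models, or activations that mix several samples. For $b<\log^3d$ we do not claim matching constants. Finally, the search in Case 2 takes time exponential in $b$, and [9] gives evidence that no polynomial-time method succeeds with far fewer than $d^{s/2}$ samples.

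## VI. Conclusion

We determined the sample complexity and uplink latency of forward-only split learning for single-index models, up to constants and for any number of epochs. Beyond the cost $d^2/\varepsilon$ of refining a feature, the uplink must carry order $d^2(d/K)^{s-2}$ bits to discover it. No clustering or aggregation rule avoids this cost.

## Appendix: Proof of Theorem 1

A transcript confines each input $x_i$ to a set $A_i$, and the Fisher information is a sum of contributions from these sets. Bounding each set in the worst case would lose powers of $b$. Instead, we split each $\gamma_{A_i}$ into translates of sub-Gaussian measures. Part B treats one such measure, Part C controls the translations on average over $i$, and Part D completes the proof.

### A. Gaussian Tools

Let $g,g^1,g^2,\dots$ be independent with law $\gamma$, and let $\|\cdot\|_q$ be the $L^q$ norm over these vectors. For a tensor $T$ of order $l$, write $T[g^{1:l}]=\langle T,g^1\otimes\dots\otimes g^l\rangle$.

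For a partition $\mathcal P$ of the $l$ indices, let $\|T\|_{\mathcal P}$ be the supremum of $\langle T,\bigotimes_{B\in\mathcal P}U_B\rangle$ over tensors with $|U_B|=1$. It is at most $|T|$. For the partition into singletons we write $\|T\|_{\rm op}$. We use the following published results.

**(F1)** (Latała [22].) For $q\ge2$, $\|T[g^{1:l}]\|_q\le C_l\sum_{\mathcal P}q^{|\mathcal P|/2}\|T\|_{\mathcal P}$.

**(F2)** (Maurey–Pisier [23].) For $q\ge1$ and $F\in C^1$ with gradient of polynomial growth, $\|F(g)-\mathbb EF\|_q\le\frac\pi2\|\langle\nabla F(g),g^1\rangle\|_q$.

**(F3)** (Product formula [24].) With $l=\sum_i l_i$,
$$\prod_i\langle U_i,H_{l_i}\rangle=\sum_\Gamma\langle U_\Gamma,H_{l-2|\Gamma|}\rangle .$$
Here $\Gamma$ ranges over sets of disjoint pairs of indices from different factors, and $U_\Gamma$ is $\bigotimes_iU_i$ contracted along $\Gamma$.

**(F4)** (Chevet; see [21].) Let $X$ be an $n\times d$ standard Gaussian matrix, and let $\xi$ be standard Gaussian in $\mathbb R^n$. For any norm on $\mathbb R^n$,
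$$\mathbb E\sup_{|u|=1}\|Xu\|\le C\Big(\mathbb E\|\xi\|+\sqrt d\sup_{|v|=1}\|v\|\Big).$$

**(F5)** (Gross [25] and Fano.) Let $g\sim N(\theta_0,I)$. Let $O$ have finitely many outcomes, with likelihoods $p_g(o)$ whose square roots are in the Gaussian Sobolev space $H^1$. Define the Fisher information $\mathcal J(g)=4\sum_o|\nabla\sqrt{p_g(o)}|^2$. Summing the logarithmic Sobolev inequality over $o$ gives $I(g;O)\le\frac12\mathbb E\mathcal J$. If every set $\mathcal S(o)$ has prior measure at most $e^{-q}$, it follows that
$$\mathbb P\big(g\in\mathcal S(O)\big)\le\big(\tfrac12\mathbb E\mathcal J+\log2\big)/q .$$

For a function $F$ on $\mathbb R^d$, define
$$F^*(g)=\sup_{|h|\le5\sqrt q}\big(|F(g+h)|+\sqrt q\,|\nabla F(g+h)|\big).$$

**Lemma 2.** *Let $q\ge2$ and $J\ge1$, and let $F$ be smooth with $D^JF$ bounded. Then*
$$\|F^*\|_q\le C_J\Big(\sum_{l<J}\big\|(\mathbb ED^lF)[g^{1:l}]\big\|_q+\sup_{g_0}\big\|D^JF(g_0)[g^{1:J}]\big\|_q\Big).$$
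*In particular, if $F=\langle T,H_l\rangle$ with $T$ symmetric, then $\|F^*\|_q\le C_l\|T[g^{1:l}]\|_q$.*

*Proof:* Put $N_l=\|D^lF(g)[g^{1:l}]\|_q$. Applying (F2) conditionally on $g^1,\dots,g^l$ gives
$$N_l\le\|(\mathbb ED^lF)[g^{1:l}]\|_q+\tfrac\pi2N_{l+1}.$$
So every $N_l$ obeys the claimed bound.

For any tensor $T$, condition each $g^i$ on its component along the $i$th vector attaining $\|T\|_{\rm op}$. Jensen's inequality gives $\|T[g^{1:l}]\|_q\ge(c\sqrt q)^l\|T\|_{\rm op}$. Taylor's formula gives
$$F^*(g)\le C\sum_{l<J}q^{l/2}\|D^lF(g)\|_{\rm op}+Cq^{J/2}\sup_{g_0}\|D^JF(g_0)\|_{\rm op},$$
and the first claim follows. For the second, $\mathbb ED^iF=0$ when $i<l$, and $D^lF=l!\,T$. ∎

### B. Regular Measures

Fix $\sqrt d\le q\le d/64$, and put
$$\eta=\sqrt{q/d},\qquad\Delta(x)=1+\big||x|^2-d\big|/q .$$
Call a probability measure $\mu$ *regular* if
$$\|d\mu/d\gamma\|_{L^2(\gamma)}\le e^q\quad\text{and}\quad\mathbb E_\mu e^{\langle h,x\rangle}\le2e^{|h|^2}\ \text{ for all }h.\tag{4}$$

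The first condition alone gives $q^l$ in the first bound below. The second condition halves the exponent.

**Lemma 3.** *For regular $\mu$ and $a\in L^2(\mu)$,*
$$\big\|\mathbb E_\mu[aH_l][g^{1:l}]\big\|_q\le C_l\,q^{l/2}\|a\|_{L^2(\mu)},\tag{5}$$
$$\big\|\mathbb E_\mu[a\,x^{\otimes l}][g^{1:l}]\big\|_q\le C_l\,(qd)^{l/4}\|a\|_{L^2(\mu)}.\tag{6}$$

*Proof:* Let $U_1,\dots,U_k$ be unit tensors of positive orders summing to $l$. We claim that, for each fixed $m\ge2$,
$$\|\langle U_1\otimes\dots\otimes U_k,H_l\rangle\|_{L^m(\mu)}\le C_{l,m}\,q^{(l-k)/2}.\tag{7}$$

If $k=l$, the function in (7) is a polynomial with bounded coefficients in $l$ unit linear forms. The sub-Gaussian condition in (4) then gives the claim.

Next let $k=1$ and $l\ge2$. Take $a'$ in the unit ball of the dual of $L^m(\mu)$, and put $T=\mathbb E_\mu[a'H_l]$. The previous case gives $\|T\|_{\rm op}\le C$. By the density bound in (4), Lemma 2, and (F1),
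$$\begin{aligned}|T|^2=\mathbb E_\mu[a'\langle T,H_l\rangle]&\le\|\langle T,H_l\rangle\|_{L^{mq}(\mu)}\le e\,\|\langle T,H_l\rangle\|_{L^{2mq}(\gamma)}\\&\le C\big(q^{l/2}\|T\|_{\rm op}+q^{(l-1)/2}|T|\big).\end{aligned}$$
Hence $|T|\le C(q^{l/4}+q^{(l-1)/2})\le Cq^{(l-1)/2}$. Duality gives (7).

For general $k$, use induction on $l$ and (F3). By Hölder's inequality and the case $k=1$, the product on the left of (F3) satisfies the bound in (7). The term $\Gamma=\emptyset$ is the one to be estimated.

If $|\Gamma|=j\ge1$, then $U_\Gamma$ factors over at least $k-j$ connected components. Each factor has norm at most one, by Cauchy–Schwarz. At most $j$ factors are scalars, so at least $k-2j$ have positive order. By induction, the term has norm at most $Cq^{((l-2j)-(k-2j))/2}$. This proves (7).

By (7), $\|\mathbb E_\mu[aH_l]\|_{\mathcal P}\le Cq^{(l-|\mathcal P|)/2}\|a\|_{L^2(\mu)}$, and (F1) gives (5). For (6), expand $\prod_i\langle g^i,x\rangle$ by (F3). Each pair contributes an independent factor with $\|\langle g^i,g^j\rangle\|_q\le C\sqrt{qd}$. The unpaired indices are covered by (5), since $q\le\sqrt{qd}$. ∎

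Write $\rho(\mu)=\|\Delta^s\|_{L^2(\mu)}$, and let $\nabla_S$ be the gradient on the unit sphere.

**Lemma 4.** *Let $\mu$ be regular and $1\le j\le s$. Let $u:\mathbb R\to\mathbb R$ be bounded with bounded derivatives, and suppose $\mathbb Eu^{(i)}(G)=0$ for $0\le i<j$. Put $\Phi(w)=\mathbb E_\mu u(\langle w,x\rangle)$. There is a function $Y\ge0$ with $\|Y(g)\|_q\le C_u\,\rho(\mu)$ such that*
$$|\Phi(w)|+\eta|\nabla_S\Phi(w)|\le Y(g)\,\eta^j$$
*for every unit $w$ with $|\sqrt d\,w-g|\le5\sqrt q$.*

*Proof:* It suffices to find $F$ with $F(\sqrt d\,w)=\Phi(w)$ on the sphere and $\|F^*\|_q\le C\rho\eta^j$. Put $J=2j$ and write
$$u=\sum_{k=j}^{J-1}c_k\mathrm{He}_k+u_1,\qquad\mathbb Eu_1^{(i)}(G)=0\ \text{ for }i<J .$$
We extend each term separately.

*Hermite terms.* Mehler's formula [24] states that
$$\sum_l\frac{z^l}{l!}\langle H_l(x),H_l(g)\rangle=(1-z^2)^{-d/2}\exp\frac{2z\langle x,g\rangle-z^2(|x|^2+|g|^2)}{2(1-z^2)} .$$
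Let $g=\sqrt d\,w$ and $\zeta=z/(1-z^2)$. Then $e^{\zeta\langle x,g\rangle-d\zeta^2/2}$ equals this series times $e^\Xi$, where
$$\Xi=\frac{(|x|^2-d)z^2}{2(1-z^2)}+d\Big[\frac{\log(1-z^2)}2+\frac{z^2}{1-z^2}-\frac{\zeta^2}2\Big].$$
The bracket is $O(\zeta^4)$, and $d\le q^2$. So the coefficient of $\zeta^i$ in $e^\Xi$ is at most $C_i(q\Delta)^{i/2}$ in absolute value. Comparing coefficients of $\zeta^k$ gives
$$d^{k/2}\,\mathrm{He}_k(\langle w,x\rangle)=\sum_{l\le k}a_{kl}(x)\langle H_l(x),H_l(g)\rangle,\qquad|a_{kl}|\le C(q\Delta)^{(k-l)/2}.$$
Define $F_k(g)=d^{-k/2}\sum_l\langle\mathbb E_\mu[a_{kl}H_l],H_l(g)\rangle$ for all $g$. Lemma 2 and (5) give $\|F_k^*\|_q\le C\rho\eta^k\le C\rho\eta^j$.

*Remainder.* Take $F(g)=\mathbb E_\mu u_1(\langle g,x\rangle/\sqrt d)$. For $l<J$,
$$\mathbb ED^lF=d^{-l/2}\,\mathbb E_\mu\big[h_l(|x|^2/d)\,x^{\otimes l}\big],\qquad h_l(v)=\mathbb Eu_1^{(l)}(\sqrt v\,G).$$
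The heat equation gives $h_l^{(i)}(v)=2^{-i}\mathbb Eu_1^{(l+2i)}(\sqrt v\,G)$, which vanishes at $v=1$ when $l+2i<J$. Also $|u_1^{(l)}(t)|\le C(1+|t|)^{J-l}$. Together, these give $|h_l(v)|\le C|v-1|^{(J-l)/2}$ for all $v\ge0$.

Since $\big||x|^2/d-1\big|\le\eta^2\Delta$, inequality (6) bounds the $l$th term in Lemma 2 by $C\rho\,\eta^{J-l}\eta^{l/2}\le C\rho\eta^j$. Since $u_1^{(J)}$ is bounded, (6) bounds the last term by $C\eta^{J/2}=C\eta^j$. ∎

### C. Averaging over the Samples

**Lemma 5.** *Let $1\le\beta\le q/24$ and $\gamma(A)\ge e^{-\beta}$. Then $\gamma_A$ is a finite sum $\sum_a\pi_a\nu_a$ plus a nonnegative remainder of mass at most $e^{-\beta}$. Here $\pi_a>0$, and $\nu_a$ is a regular measure $\mu_a$ translated by a vector $m_a$ with $|m_a|^2\le16\beta$.*

*Proof:* Suppose the current remainder has mass above $e^{-\beta}$. Its normalization $\nu$ satisfies $\nu\le e^{2\beta}\gamma$, so
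$$Z(\theta):=\mathbb E_\nu e^{\langle\theta,x\rangle}\le e^{2\beta+|\theta|^2/2}.$$
Let $\theta$ maximize $Z(\theta)e^{-|\theta|^2}$. Comparison with $\theta=0$ gives $Z(\theta)\ge1$ and $|\theta|^2\le4\beta$.

Put $m=2\theta$ and $\nu_\theta=e^{\langle\theta,x\rangle}\nu/Z(\theta)$. Maximality gives
$$\mathbb E_{\nu_\theta}e^{\langle h,x-m\rangle}\le e^{|h|^2}\quad\text{for all }h .$$
Taking $h=\theta$ shows that the event $e^{\langle\theta,x\rangle}\le2e^{3|\theta|^2}$ has $\nu_\theta$-probability at least $1/2$. Let $\nu'$ be $\nu_\theta$ conditioned on this event. Then $\nu'\le4e^{12\beta}\nu$.

Under $\nu'$, the vector $x-m$ satisfies the sub-Gaussian bound in (4). Its density has $L^2(\gamma)$ norm at most $4e^{14\beta+|m|^2/2}\le e^{24\beta}$, so its law is regular. Subtract $\frac14e^{-12\beta}\nu'$ from $\nu$ and repeat. Each step removes a fixed fraction of the remaining mass, so the process terminates. ∎

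Let $p=4s$, and define the even convex function
$$\varphi(t)=\int_0^{|t|}\min\{\xi/d,\ \xi^{p-1}/n\}\,d\xi .$$
It satisfies $\varphi(t)\le\min\{t^2/d,|t|^p/n\}\le p\varphi(t)$, and $\varphi(\alpha t)\le\alpha^p\varphi(t)$ for $\alpha\ge1$. On any measure space, the Orlicz norm $\|v\|_\varphi=\inf\{\alpha>0:\int\varphi(v/\alpha)\le1\}$ therefore obeys
$$\|v\|_\varphi\le1+\int\varphi(v),\qquad\int\varphi(v)\le(1+\|v\|_\varphi)^p.\tag{8}$$

For a measure $\sigma$ on $\mathbb R^d$ of mass $n$, put
$$\Lambda(\sigma)=\frac1n\int\Delta^p\,d\sigma+\sup_{|u|=1}\int\varphi(\langle u,x\rangle)\,d\sigma .$$
The inputs themselves satisfy
$$\mathbb E\,\Lambda\Big(\sum_i\delta_{x_i}\Big)\le C.\tag{9}$$
For the first term, this holds because $q\ge\sqrt d$. For the second, equip $\mathbb R^n$ with the Orlicz norm of counting measure. Then $\|v\|_\varphi\le|v|/\sqrt d$, and (8) gives $\mathbb E\|\xi\|_\varphi\le C$. By (F4) and Gaussian concentration, $\sup_u\|Xu\|_\varphi$ has bounded $p$th moment, and (8) gives (9).

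Call a family $A_1,\dots,A_n$ *$(\beta,L)$-spread* if every $\gamma(A_i)\ge e^{-\beta}$ and $\Lambda(\sum_i\gamma_{A_i})\le L$. Let $x^\perp$ be the component of $x$ orthogonal to $w$. For any labels $y_i$, define
$$\psi_i(w)=\mathbb E_{\gamma_{A_i}}\big[f'_{y_i}(\langle w,x\rangle)\,x^\perp\big].$$
Gaussian tails give, for every unit $u$ and $w$,
$$\mathbb E_{\gamma_{A_i}}\langle u,x\rangle^2+|\psi_i(w)|^2\le C\log\big(e/\gamma(A_i)\big).\tag{10}$$

**Lemma 6.** *Let $s\ge2$, $1\le\beta\le q/24$, and $n\le e^\beta$. For a $(\beta,L)$-spread family, there is a set $\mathcal G$ with $\gamma(\mathcal G)\ge1-e^{-q}$ such that every $g'$ within distance $\sqrt q$ of a point of $\mathcal G$ satisfies*
$$|g'|\ge\sqrt d/2,\qquad\sum_i\big|\psi_i(g'/|g'|)\big|^2\le C_L\,\beta\,(d+n\eta^{2r}).\tag{11}$$

*Proof:* Decompose every $\gamma_{A_i}$ by Lemma 5, and let $a$ run over the pieces of all $n$ sets. Thus $\sum_a\pi_a\le n$. Let $\psi_a$ be defined as $\psi_i$, with $\nu_a$ in place of $\gamma_{A_i}$. By Cauchy–Schwarz and (10), each remainder contributes at most $C\beta e^{-\beta}$. Convexity then gives
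$$\sum_i|\psi_i|^2\le2\sum_a\pi_a|\psi_a|^2+C\beta .\tag{12}$$

*One piece.* Let $|\sqrt d\,w-g|\le5\sqrt q$, write $f$ for the relevant link, and put $\tau_a=\langle m_a,w\rangle/\eta$. Then
$$\psi_a=\mathbb E_{\mu_a}\big[f'(\eta\tau_a+\langle w,x\rangle)(m_a+x)^\perp\big],$$
so $|\psi_a|\le C\sqrt\beta$ by (4).

Apply Lemma 4 to $f^{(k)}-\mathbb Ef^{(k)}(G)$ with $j=s-k$, for $0\le k\le r$. Let $Y_a$ be one plus the sum of the resulting functions. For $0\le k<r$, both
$$\big|\mathbb E_{\mu_a}f^{(k+1)}(\langle w,x\rangle)\big|\quad\text{and}\quad\big|\mathbb E_{\mu_a}[f^{(k+1)}(\langle w,x\rangle)x^\perp]\big|$$
are at most $Y_a\eta^{r-k}$. Expanding $f'$ in powers of $\eta\tau_a$, with remainder $O(|\eta\tau_a|^r)$, yields
$$|\psi_a|\le C\sqrt\beta\,Y_a\,\eta^r(1+|\tau_a|)^r .$$
Combining the two bounds on $\psi_a$,
$$\begin{aligned}|\psi_a|^2&\le C\beta\big[\eta^{2r}Y_a^4+\min\{1,\eta^{2r}|\tau_a|^p\}\big]\\&\le C\beta\big[\eta^{2r}Y_a^4+(d+n\eta^{2r})\,\varphi(\tau_a)\big].\end{aligned}\tag{13}$$
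The last step uses $\min\{1,\eta^{2r}|\tau|^p\}\le\tau^2$.

*The factors $Y_a$.* Since $|m_a|^2\le q$, we have $\Delta(x)\le\Delta(x+m_a)+1+2|\langle m_a,x\rangle|/q$. Hence $\rho(\mu_a)^4\le C\,\mathbb E_{\nu_a}\Delta^p$. By Minkowski's inequality and the spread condition, $\|\sum_a\pi_aY_a^4\|_{q/4}\le C_Ln$. Markov's inequality gives $\sum_a\pi_aY_a^4\le C_Ln$ outside a set of measure $e^{-2q}$.

*The translations.* Let $N(g)$ be the Orlicz norm of $a\mapsto\langle m_a,g\rangle$ under the weights $\pi_a$. This is a seminorm in $g$. For unit $u$, convexity of $\varphi$ and (4) give
$$\varphi(\langle m_a,u\rangle)\le C\,\mathbb E_{\nu_a}\varphi(\langle u,x\rangle)+C/n .$$
Summing over $a$ and using (8) shows that $N$ is $C_L$-Lipschitz.

Also $\mathbb E\varphi(\langle m_a,g\rangle/\sqrt q)\le C/n$, so $\mathbb EN(g)\le C\sqrt q$. By Gaussian concentration, $N(g)\le C_L\sqrt q$ outside a set of measure $e^{-2q}$. Then $N(\sqrt d\,w)\le C_L\sqrt q$ as well, and (8) gives $\sum_a\pi_a\varphi(\tau_a)\le C_L$.

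*Conclusion.* Let $\mathcal G$ be the set where both estimates hold and $\big||g|-\sqrt d\big|\le3\sqrt q$. Its complement has measure at most $4e^{-2q}\le e^{-q}$. Suppose $g\in\mathcal G$ and $|g'-g|\le\sqrt q$. Then $|g'|\ge\sqrt d/2$, and $w=g'/|g'|$ satisfies $|\sqrt d\,w-g|\le5\sqrt q$. Now (12) and (13) give (11). ∎

### D. The Information Bound

Write $w=g/|g|$ with a Gaussian prior on $g$. Fix the shared randomness, and pad the protocol with constant queries so that it has exactly $nb$ steps.

After $t$ steps, the transcript says exactly that $x_i\in A_{i,t}$ for each $i$. Given $g$, the labels, and these $t$ bits, the inputs are independent. The law of $x_i$ is proportional to $f_{y_i}(\langle w,x\rangle)\,\gamma_{A_{i,t}}$, so it lies between $c\gamma_{A_{i,t}}$ and $C\gamma_{A_{i,t}}$.

Put $\ell_i=\log(1/\gamma(A_{i,nb}))$. Once the labels and the other inputs are fixed, $A_{i,nb}$ takes at most $2^b$ values. Therefore
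$$\mathbb P(\ell_i>\xi\mid g)\le C\,2^be^{-\xi}.\tag{14}$$

The law of the labels does not depend on $g$. The score of sample $i$ is
$$S_{i,t}=\nabla_g\log\mathbb P_g(x_i\in A_{i,t}\mid y_i),\qquad|S_{i,t}|\le C|\psi_{i,t}(w)|/|g|,\tag{15}$$
where $\psi_{i,t}$ corresponds to $A_{i,t}$. For fixed $g$, each $S_{i,t}$ is a martingale starting at zero, and only one of them moves at each step. They are therefore orthogonal. The bits received up to a stopping time $\tau$ contribute Fisher information $\sum_i\mathbb E_g|S_{i,\tau}|^2$.

*Proof of part 1.* Take $g\sim N(\theta_0,I)$ with $|\theta_0|=0.1\sqrt{d/\varepsilon}$. The Poisson mixture form of the noncentral chi-square law gives $\mathbb E|g|^{-2}\le|\theta_0|^{-2}$. By (10), (14), and (15), $\mathbb E\mathcal J\le Cnb\varepsilon/d$.

Fix $\hat w$. If $\langle\hat w,w\rangle^2\ge1-\varepsilon$ and $|g|\le|\theta_0|+1.1\sqrt d$, then the component of $g$ orthogonal to $\hat w$ has norm at most $0.9\sqrt d$. A centered ball has the largest Gaussian measure among balls of its radius. So the success set has prior measure at most $e^{-cd}$, and (F5) gives $nb\varepsilon/d\ge cd$. ∎

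*Proof of part 2.* Take $g\sim\gamma$, $\beta=(s+2)b$, and $q=C_0K$, where $C_0\ge24(s+2)$ is chosen below. We bound the probability that $\langle\hat w,w\rangle^2\ge64q/d$. This event is empty unless $q\le d/64$, which we now assume. Note that $n\le d^s\le e^\beta$.

*The family stays spread.* By (14) and $b\ge\log d$, we have $\max_i\ell_i\le\beta$ with probability $0.99$, and $\mathbb E\max_i\ell_i\le C\beta$. The comparison of conditional laws above gives
$$\Lambda\Big(\sum_i\gamma_{A_{i,t}}\Big)\le C\,\mathbb E\Big[\Lambda\Big(\sum_i\delta_{x_i}\Big)\,\Big|\,g,\ \text{labels},\ \text{first }t\text{ bits}\Big].$$
The right side is a nonnegative martingale, and its mean is bounded by (9). By the maximal inequality, there is a constant $L$, independent of $C_0$, such that the family is $(\beta,L)$-spread at all times with probability $0.98$.

*A stopped experiment.* At each time $t=0,\dots,nb$, do the following.

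- If the family is not spread, halt.
- Otherwise, let $B_t$ be the set of $g'$ violating (11). Raise an alarm with probability $\alpha_t=\mathrm{sech}^2(\mathrm{dist}(g,B_t))$, and stop if it is raised.

Let $O$ be the record of the labels, bits, and alarm outcomes up to the final time $\tau$. The set $B_t$ is determined by the record. By Lemma 6, its open $\sqrt q$-neighborhood has measure at most $e^{-q}$.

Distance is $1$-Lipschitz, so one alarm test has Fisher information
$$4\big(|\nabla\sqrt{\alpha_t}|^2+|\nabla\sqrt{1-\alpha_t}|^2\big)\le4\alpha_t .$$
At most one alarm occurs, so all the tests together contribute at most $4$.

The alarm is certain when $g\in B_t$. Hence $g\notin B_{\tau-1}$ whenever $\tau\ge1$. The last step changes only one score, which is controlled by (10). The chain rule for Fisher information, with (11) and (15), now gives
$$\mathbb E\mathcal J\le4+C\beta\Big(1+\frac{n\eta^{2r}}d\Big)+\frac Cd\,\mathbb E\max_i(1+\ell_i)\le C_1K\Big(1+C_0^{\,r}\frac n{n_0}\Big),$$
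where $C_1$ does not depend on $C_0$. Choose $C_0\ge4C_1$, and let $n\le C_0^{-r}n_0$. Then $\mathbb E\mathcal J\le q/2$.

*Applying (F5).* Define $\mathcal S(O)$ as follows.

- After an alarm, it is the open $\sqrt q$-neighborhood of $B_\tau$.
- After a halt, it is empty.
- Otherwise, it is the cone $\{g':\langle\hat w,g'\rangle^2\ge64q|g'|^2/d\}$.

Each of these sets has measure at most $e^{-q}$. Thus $\mathbb P(g\in\mathcal S(O))\le1/4+o(1)$. An alarm at distance at least $\sqrt q$ from $B_t$ occurs with probability at most $4(nb+1)e^{-2\sqrt q}=o(1)$.

Run the original protocol on the same data. If its output satisfies $\langle\hat w,w\rangle^2\ge64q/d$, then the experiment halted, or raised such a distant alarm, or has $g\in\mathcal S(O)$. The total probability is at most $0.02+1/4+o(1)\le1/2$. ∎
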